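\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\dd}{\mathfrak d}
\newcommand{\OCP}{\mathbf{(OCP)}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Optimal control of wave equations without observability: Algebraic turnpike, sharp exponent and growth of the energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a well-posed, conservative and exactly controllable linear system, such as the multidimensional wave equation with interior or Dirichlet boundary control under the geometric control condition. It is steered between two states in time $T$, at a cost that combines the squared $L^2$-norm of the control with a quadratic tracking term. No observability is required of the tracking term.

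We prove that the optimal control and the tracked quantity always have an algebraic turnpike property. Their squared $L^2$-distance on $[t,T-t]$ to an optimal steady state is $O(t^{-\delta})$, with an explicit $\delta>0$, uniformly in $T$ and in data of bounded energy. If the control acts on the whole domain through a coefficient $b$ with $0<\beta_-\leq b^2\leq\beta_+$, and the velocity is tracked on an arbitrary measurable set, then every exponent below $\delta_*=2\sqrt{\beta_-\beta_+}/(\beta_-+\beta_+)$ is valid.

This value is sharp. For any $\beta_-<\beta_+$ we construct, on a three-dimensional cube, a two-valued coefficient $b$ and an open tracking set for which the worst-case rate is $t^{-\delta_*+o(1)}$. In this example the state has no turnpike: in infinite horizon its energy is unbounded for generic data, and grows like $t^{1-\delta_*+o(1)}$ in the worst case.

Finally, if there is no tracking term and the generator has a basis of eigenvectors, the null control given by the Hilbert Uniqueness Method, multiplied by $T$, converges to an almost periodic profile.
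\end{abstract}

\section{Introduction}\label{sec_intro}

An optimal control problem has the turnpike property if, over a long horizon, its solution spends most of the time near the solution of the corresponding static problem. For linear quadratic problems this is known to happen at an exponential rate under two assumptions: the system can be controlled or stabilized, and the tracking term observes or detects the state. See \cite{PZ,TZZ,GSS,Z17}, and \cite{Yang} for a recent result on multidimensional hyperbolic systems. For waves, this essentially requires that every ray meet both the control region and the tracking region.

Gugat, Tr\'elat and Zuazua \cite{GTZ} solved such a problem explicitly for a string that is controlled at one end and tracked at the other. They found that the control of the Hilbert Uniqueness Method (HUM) is periodic, and that any positive weight on the tracking term produces a turnpike. They closed with two expectations about controllable wave equations in several dimensions: the turnpike phenomenon should be generic, and HUM controls should develop a quasi-periodic pattern.

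The first expectation goes beyond the exponential theory. A string is observable from either end, but in several dimensions the region that one wishes to track has no reason to meet all rays. A typical case is
\begin{equation}\label{wave}
\partial_{tt}y-\Delta y=b(x)u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,
\end{equation}
with prescribed states at the times $0$ and $T$ and the objective functional
\begin{equation}\label{cost}
\int_0^T\big(\lambda\|u(t)\|^2+(1-\lambda)\|z(t)-z_d\|^2\big)\,dt,\qquad 0<\lambda\leq1 .
\end{equation}
Here $z$ is the Neumann trace of $y$ on a small part of the boundary, or the velocity on a small part of $\Omega$.

Several works relax the observability assumption. Porretta and Zuazua \cite{PZ} obtained an averaged turnpike of logarithmic type for waves without geometric conditions. Han and Zuazua \cite{HZ} proved decay rates and an averaged turnpike for smoother data, starting from weak observability inequalities. Zuyev and Tr\'elat \cite{ZT} proved a polynomial turnpike for a class of oscillating systems with a scalar control. In finite dimension, Pighin and Sakamoto \cite{PS} studied the turnpike of the control and of the observed part of the state. To our knowledge, no rate was known for multidimensional waves that holds for an arbitrary tracking region, uniformly over data of bounded energy.

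\medskip

We prove that the first expectation is true for the control and the tracked quantity, and that it can fail for the state. We work with well-posed, conservative and exactly controllable systems. This covers interior and Dirichlet boundary controls. It does not cover Neumann controls in dimension $d\geq2$, which are not admissible in the energy space.

For every such system and every well-posed tracking term, the control and the tracked quantity approach the turnpike at an algebraic rate (Theorem \ref{thm_main}). No unique continuation property is used and no derivative is lost. The exponent is governed by the ratio
\[
\dd(\beta_-,\beta_+)=\frac{2\sqrt{\beta_-\beta_+}}{\beta_-+\beta_+}
\]
of the geometric to the arithmetic mean of the least and the greatest efficiency of the control. For two classes of wave equations, every exponent below this ratio is valid, whatever the weight $\lambda$ (Theorem \ref{thm_geo}).

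A weakly observed mode that is damped at the rate $\varepsilon$ has remaining cost of order $\varepsilon e^{-2\varepsilon t}\leq1/t$. One might therefore expect the exponent $1$ and a bounded energy. Both guesses are wrong, already for \eqref{wave} on a cube with a suitable two-valued coefficient $b$ (Theorem \ref{thm_sharp}). There the ratio $\dd$ is the exact exponent, and the optimal controller pumps an unbounded amount of energy into the wave. We also confirm the second expectation of \cite{GTZ}, by a short ergodic argument (Theorem \ref{thm_hum}).

The upper bounds come from a monotonicity formula. The picture resembles the regularity theory of elliptic problems with measurable coefficients, which guided us. There, sharp exponents depend on the ellipticity ratio \cite{PiSp}, and solutions of systems can be unbounded \cite{DG}. Our example uses multiphase geometric optics, as in \cite{JMR}, and it juxtaposes blocks with finer and finer oscillations, a device used for another purpose in \cite{CZ}.

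Before stating the results we fix the abstract setting and explain where the exponent comes from.

\section{A general framework}\label{sec_frame}

\subsection{Conservative systems with a tracking term}

Let $X$, $U$, $Z$ be complex Hilbert spaces. We consider $Y'=AY+Bu$, with state $Y(t)\in X$, control $u(t)\in U$ and output $z(t)\in Z$. We write $\xi=(u,z)$ and call $(Y,\xi)$ a \emph{trajectory}. We make two assumptions.

\medskip\noindent
{\bf (H1)} \emph{The operator $A$ generates a unitary group $S(t)$, and the system is well-posed} (see \cite{TW}). Thus trajectories have continuous states, form a vector space, and can be translated, restricted and concatenated. On each interval $[0,L]$ they are parametrized by $Y(0)\in X$ and $u\in L^2(0,L;U)$, with
\begin{equation}\label{wp}
Y(L)=S(L)\big(Y(0)+\Phi u\big),\qquad z=\Psi Y(0)+\mathbb Fu\in L^2(0,L;Z),
\end{equation}
where $\Phi$, $\Psi$, $\mathbb F$ are bounded operators and $\Phi^*x=B^*S(\cdot)x$.

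\medskip\noindent
{\bf (H2)} \emph{The system is exactly controllable in some time $L$.} Thus the Gramian $G=\Phi\Phi^*$ satisfies $0<g_-\leq G\leq g_+$ for some numbers $g_\pm$.

\medskip

Reading the trajectories backward in time gives the \emph{reversed system}. By \eqref{wp} it satisfies (H1) and (H2) with the same $L$, $g_\pm$ and $\|\Psi\|$, and its input-output map has the norm $\|\mathbb F-\Psi\Phi\|$. We fix a number
\[
\kappa\geq\max\big(\|\mathbb F\|,\|\mathbb F-\Psi\Phi\|\big).
\]

From now on we divide \eqref{cost} by $\lambda$ and include the factor $\sqrt{(1-\lambda)/\lambda}$ in $z$ and $z_d$. For $T\geq L$, $z_d\in Z$ and $Y_0,Y_1\in X$, the problem $\OCP^T$ is
\[
\min\int_0^T\big(\|u\|^2+\|z-z_d\|^2\big)\,dt\quad\text{subject to}\quad Y(0)=Y_0,\ Y(T)=Y_1 .
\]
By the projection theorem it has a unique solution $(Y^T,\xi^T)$. An \emph{optimal steady state} $(\bar Y,\bar\xi)$ minimizes $\|u\|^2+\|z-z_d\|^2$ among constant trajectories. One exists if $A$ is invertible, since the constant trajectories are then parametrized by $u\in U$. If $z_d=0$ one can take $(\bar Y,\bar\xi)=0$.

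The infinite horizon problem $\OCP^\infty$ is to minimize $\int_0^\infty\|\xi\|^2dt$ for a given initial state, with no condition at infinity. It also has a unique solution, which depends linearly on that state.

\subsection{A monotonicity formula}

The following special case is not needed later, but it shows the mechanism. Let $B$ be bounded with $0<\beta_-\leq BB^*\leq\beta_+$, let $z=CY$ with $C$ bounded, and let $z_d=0$, $Y_1=0$. The optimality system is
\[
Y'=AY-BB^*P,\qquad P'=AP-C^*CY,
\]
and the remaining cost is $W(t)=\int_t^T\|\xi\|^2=\langle P(t),Y(t)\rangle$. Set $\delta=\dd(\beta_-,\beta_+)$ and $k=1/(\beta_-+\beta_+)$. The derivative of
\begin{equation}\label{mono}
t^\delta\,W(t)+k\,t^{\delta-1}\|Y(t)\|^2
\end{equation}
is at most
\[
t^{\delta-2}\Big(\Re\langle(\delta-2kBB^*)tP,Y\rangle-\|B^*tP\|^2-k(1-\delta)\|Y\|^2\Big).
\]
This is nonpositive, because on the spectrum of $BB^*$
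\[
(\delta-2kg)^2-4k(1-\delta)g=4k^2(g-\beta_-)(g-\beta_+)\leq0 .
\]
So \eqref{mono} is nonincreasing, whatever $C$ is. For waves, $BB^*$ is not coercive and may be unbounded. In Section \ref{sec_mono} we prove a version of this formula on time windows of length $L$.

\section{The main results}\label{sec_results}

\subsection{Explicit estimates}

Let $(\bar Y,\bar\xi)$ be an optimal steady state and set $R^2=\|Y_0-\bar Y\|^2+\|Y_1-\bar Y\|^2$. Let $\xi^+$ solve $\OCP^\infty$ with initial state $Y_0-\bar Y$. Let $\xi^-$ solve $\OCP^\infty$ for the reversed system, with initial state $Y_1-\bar Y$.

We call $\delta\in(0,1]$ a \emph{turnpike exponent} if there is a constant $M$ such that, for all such data and all $T\geq L$,
\begin{align}
\int_t^{T-t}\|\xi^T(s)-\bar\xi\|^2\,ds&\leq MR^2\,(1+t)^{-\delta},&&0\leq t\leq T/2,\label{tp1}\\
\|Y^T(t)-\bar Y\|^2&\leq MR^2\,\big(1+\min(t,T-t)\big)^{1-\delta},&&0\leq t\leq T,\label{tp2}
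\end{align}
and
\begin{equation}\label{tp3}
\int_0^T\|\xi^T(t)-\xi^+(t)-\bar\xi-\xi^-(T-t)\|^2\,dt\leq MR^2\,T^{-\delta}.
\end{equation}
Inequality \eqref{tp3} is the decomposition into three arcs described in \cite{GTZ}.

\begin{theorem}\label{thm_main}
Assume (H1) and (H2).
\begin{enumerate}
\item The number
\begin{equation}\label{delta}
\delta=\frac{\dd(g_-,g_+)}{\sqrt{1+\kappa^2}}
\end{equation}
is a turnpike exponent. The constant $M$ depends only on $L$, $g_\pm$, $\kappa$ and an upper bound for $\|\Psi\|$.
\item Suppose that the output is not exactly observable in any time, and let $z_d=0$, $Y_1=0$. Then there is $c_1>0$ such that, for every $T\geq3L$, some $Y_0$ of norm one gives
\[
\int_{T/3}^{2T/3}\|\xi^T(t)\|^2\,dt\geq\frac{c_1}{T}.
\]
\end{enumerate}
\end{theorem}

Theorem \ref{thm_main} is proved in Section \ref{proof_main}. By its second part, \eqref{tp1} cannot hold with a rate better than $1/t$ unless the output is exactly observable.

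\begin{remark}
In terms of \eqref{cost}, the estimates are uniform for $\lambda\in[\lambda_0,1]$, for any $\lambda_0>0$. The bifurcation at $\lambda=1$ found in \cite{GTZ} appears in the arcs $\xi^\pm$. Indeed, $\xi^+$ vanishes if and only if the free motion issued from $Y_0-\bar Y$ produces no output.
\end{remark}

\subsection{Consequence: the turnpike behavior of wave equations}

Let $\Omega\subset\mathbb R^d$ be a bounded smooth domain. Let $\mathcal O\subset\Omega$ and $\Gamma\subset\partial\Omega$ be measurable, and let $b$ be real, measurable and bounded. The following systems satisfy (H1), with $A$ invertible, by the trace estimates of \cite{LLT} and, for the last output, by \cite{Ammari}.
\begin{itemize}
\item[(I)] Interior control: equation \eqref{wave} in $X=H_0^1\times L^2$, where $z$ is $\partial_\nu y|_\Gamma$, $\partial_ty|_{\mathcal O}$ or $\nabla y|_{\mathcal O}$.
\item[(D)] Dirichlet control: $\partial_{tt}y=\Delta y$ in $\Omega$ and $y=bu$ on $\partial\Omega$, in $X=L^2\times H^{-1}$, where $z$ is $y|_{\mathcal O}$ or $\partial_\nu\Delta_D^{-1}\partial_ty|_\Gamma$. Here $\Delta_D$ is the Dirichlet Laplacian.
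\end{itemize}
Assumption (H2) holds under the multiplier condition of \cite{Lions} or the geometric control condition of \cite{BLR}. It concerns the control region only.

\begin{corollary}\label{cor}
If the system (I) or (D) is exactly controllable, then for all $\mathcal O$, $\Gamma$ and $\lambda\in(0,1]$ there are $\delta>0$ and $M$ such that \eqref{tp1}--\eqref{tp3} hold for every target $z_d$ and all $Y_0,Y_1\in X$.
\end{corollary}

The exponent \eqref{delta} gets smaller as the tracking weight grows. In the next two situations this loss does not occur.

\begin{theorem}\label{thm_geo}
Let $z=c(x)\partial_ty$, with $b$ and $c$ real.
\begin{enumerate}
\item Consider \eqref{wave} on any bounded open set $\Omega$, with $b,c\in L^\infty(\Omega)$ and $0<\beta_-\leq b^2\leq\beta_+$. Then every positive $\delta<\dd(\beta_-,\beta_+)$ is a turnpike exponent.
\item Consider $\partial_{tt}y-\Delta y+y=bu$ in $H^1\times L^2$ on a smooth, closed, connected Riemannian manifold. Let $b$ and $c\not\equiv0$ be continuous. Assume that every geodesic meets $\{b\neq0\}$ and that some geodesic stays in $\{c=0\}$. Let $\beta_-$ and $\beta_+$ be the least and the greatest mean of $b^2$ with respect to the invariant probability measures of the geodesic flow carried by $\{c=0\}$. Then every positive $\delta<\dd(\beta_-,\beta_+)$ is a turnpike exponent.
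\end{enumerate}
\end{theorem}

Theorem \ref{thm_geo} is proved in Section \ref{proof_geo}. In the second case only the rays that escape the tracking term matter. If they reduce to one closed geodesic, then $\beta_-=\beta_+$ and every $\delta<1$ is a turnpike exponent.

\subsection{Sharpness result}

For the solution $(Y,\xi)$ of $\OCP^\infty$ with initial state $Y_0$, set
\[
\mathcal E(t)=\sup_{\|Y_0\|=1}\|Y(t)\|^2,\qquad\mathcal W(t)=\sup_{\|Y_0\|=1}\int_t^\infty\|\xi(s)\|^2\,ds .
\]

\begin{theorem}\label{thm_sharp}
Let $\Omega=(0,\pi)^3$, $c_0>0$, $0<\beta_-<\beta_+$ and $\delta_*=\dd(\beta_-,\beta_+)$. There are a measurable function $b>0$ with $b^2\in\{\beta_-,\beta_+\}$ and an open set $\mathcal O\subset\Omega$, containing the half cube $\{x_3>\pi/2\}$, such that for \eqref{wave} with $z=c_0\,\partial_ty|_{\mathcal O}$
\begin{equation}\label{sharp}
\lim_{t\to\infty}\frac{\log\mathcal W(t)}{\log t}=-\delta_*,\qquad
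\lim_{t\to\infty}\frac{\log\mathcal E(t)}{\log t}=1-\delta_*>0 .
\end{equation}
No number larger than $\delta_*$ is a turnpike exponent. Moreover, for all $Y_0$ in a dense $G_\delta$ subset of $H_0^1\times L^2$, the optimal state of $\OCP^\infty$ satisfies
\[
\limsup_{t\to\infty}\ t^{-r}\int_\Omega\big(|\nabla y(t,x)|^2+|\partial_ty(t,x)|^2\big)\,dx=+\infty\qquad\text{for every }r<1-\delta_* .
\]
\end{theorem}

Theorem \ref{thm_sharp} is proved in Section \ref{proof_sharp}. Note that the control acts everywhere, that $b$ can be as close to a constant as we wish, and that half of the cube is tracked.

The mechanism is a pump. Two beams cross each other many times, and the tracking set lies near the nodes of their interference pattern. The tracking cost is small only if the ratio of the two amplitudes follows a schedule that is encoded in the shape of $\mathcal O$. The controller could change this ratio by lowering one beam, but it is cheaper to raise the other one, on which the control is more efficient. Then the two beams exchange their roles, and the process repeats.

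\subsection{The case without tracking term}

Let $\Pi_\mu$ be the orthogonal projection onto $\ker(A-i\mu)$.

\begin{theorem}\label{thm_hum}
Assume (H1) and (H2), and that $X$ has an orthonormal basis of eigenvectors of $A$. Let $u^T$ be the control of least $L^2$-norm that steers $Y_0$ to $0$ in time $T$. Set
\[
\bar G=\frac1L\sum_\mu\Pi_\mu G\Pi_\mu,\qquad u_*=-B^*S(\cdot)\bar G^{-1}Y_0 .
\]
Then
\[
\lim_{T\to\infty}\ \sup_{0\leq t\leq T-L}\|Tu^T-u_*\|_{L^2(t,t+L;U)}=0 .
\]
The profile $u_*$ is almost periodic in the sense of Stepanov. It is quasi-periodic if $Y_0$ is a finite sum of eigenvectors.
\end{theorem}

Theorem \ref{thm_hum} is proved in Section \ref{proof_hum}. It applies to the systems of Corollary \ref{cor}. The averaged Gramian also appears in the study of large time observability constants in \cite{HPT}.

\section{Proofs}\label{sec_proofs}

\subsection{Preliminary estimates}

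By \eqref{wp} and the Cauchy--Schwarz inequality, every trajectory satisfies
\begin{equation}\label{drift}
\big|\,\|Y(t')\|-\|Y(t)\|\,\big|^2\leq g_+\Big\lceil\frac{t'-t}L\Big\rceil\int_t^{t'}\|u\|^2,\qquad t<t'.
\end{equation}
Let $V(x)$ be the least value of $\int_0^L\|\xi\|^2$ among the trajectories that go from $x$ to $0$ in time $L$. The control $w=-\Phi^*G^{-1}x$ does this. It satisfies $\|w\|^2=\langle G^{-1}x,x\rangle$ and has the output $\Psi x+\mathbb Fw$. Hence
\begin{equation}\label{Vbound}
V(x)\leq(1+\kappa^2)\langle G^{-1}x,x\rangle+\big(\|\Psi\|+2\kappa g_-^{-1/2}\big)\|\Psi x\|\,\|x\|\leq C_V\|x\|^2 .
\end{equation}

Fix $x\in X$ and $T\in[L,\infty]$. A \emph{competitor} is a trajectory on $[0,T)$ that starts at $x$, has $\xi\in L^2(0,T)$, and ends at $0$ if $T<\infty$. The \emph{optimal trajectory from $x$} is the competitor $(Y,\xi)$ for which $\|\xi\|_{L^2}$ is least. Since competitors form an affine space,
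\begin{equation}\label{orth}
\langle\xi,\hat\xi\rangle_{L^2(0,T)}=\|\xi\|^2_{L^2(0,T)}\qquad\text{for every competitor }(\hat Y,\hat\xi).
\end{equation}

\begin{lemma}\label{lem_land}
Let $(Y,\xi)$ be any trajectory on $[0,T]$, with $2L\leq T<\infty$. There is a trajectory $(\hat Y,\hat\xi)$ from $Y(0)$ to $0$ on $[0,T]$ such that $\hat\xi=\chi\xi+\rho$, where $0\leq\chi\leq1$, $\chi=1$ on $(0,T/2)$, and
\[
\|\rho\|_{L^2(0,T)}^2\leq\frac{4LC_V}{T}\,\sup_{[0,T]}\|Y\|^2 .
\]
\end{lemma}

\noindent{\bf Proof:}
Let $n=\lfloor T/(2L)\rfloor\geq T/(4L)$ and $t_j=T/2+jL$ for $0\leq j<n$. For each $j$, follow $(Y,\xi)$ until $t_j$, go to $0$ during $[t_j,t_j+L]$ at the cost $V(Y(t_j))$, and then stay at rest. Take the mean of these $n$ trajectories. The $n$ connecting pieces have disjoint supports, so their mean $\rho$ satisfies $\|\rho\|^2=n^{-2}\sum_jV(Y(t_j))$.
$\Box$

\subsection{The monotonicity formula on time windows}\label{sec_mono}

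\begin{proposition}\label{prop}
Assume (H1) and (H2), and let $\delta\in(0,1]$. Suppose that there are $\theta>0$ and $m\geq0$ such that
\begin{equation}\label{crit}
\theta\delta^2\,V(x)+\theta^{-1}\langle Gx,x\rangle\leq2\|x\|^2+m\|\Psi x\|\,\|x\|\qquad\text{for all }x\in X .
\end{equation}
Then, for every $T\in[L,\infty]$, the optimal trajectory from $x$ satisfies
\begin{equation}\label{key}
\|Y(t)\|^2+(1+t)\int_t^T\|\xi\|^2\leq M(1+t)^{1-\delta}\|x\|^2,\qquad0\leq t<T,
\end{equation}
with $M$ independent of $T$ and $x$. If the reversed system also satisfies \eqref{crit}, then $\delta$ is a turnpike exponent.
\end{proposition}

\noindent{\bf Proof:}
\emph{Step 1: one window.} Set
\[
x_n=Y(nL),\qquad E_n=\|x_n\|^2,\qquad W_n=\int_{nL}^T\|\xi\|^2 .
\]
Let $(n+1)L\leq T$. Denote by $\xi_n=(u_n,z_n)$ the restriction of $\xi$ to the window $[nL,(n+1)L]$, and set $e_n=\|\xi_n\|^2=W_n-W_{n+1}$.

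Let $\eta=(w,\tilde z)$ steer $x_n$ to $0$ on this window, with $\|\eta\|^2=V(x_n)$. Apply \eqref{orth} to the competitor that follows $\xi$ until $nL$, then follows $\eta$, and then rests. This gives $W_n=\langle\xi_n,\eta\rangle$. Since $S(L)$ is unitary, we also have
\[
E_{n+1}=\|x_n+\Phi u_n\|^2\leq E_n+2\Re\langle u_n,\Phi^*x_n\rangle+g_+e_n .
\]
With $\zeta=\theta\delta\,\eta+(\Phi^*x_n,0)$, these two facts combine into
\begin{equation}\label{comb}
2\theta\delta\,W_n+E_{n+1}-E_n\leq2\Re\langle\xi_n,\zeta\rangle+g_+e_n .
\end{equation}
The two parts of $\zeta$ partly cancel. Indeed $\Phi w=-x_n$, so $\langle w,\Phi^*x_n\rangle=-E_n$, and \eqref{crit} yields
\[
\|\zeta\|^2=\theta^2\delta^2V(x_n)-2\theta\delta E_n+\langle Gx_n,x_n\rangle
\leq\theta\Big(2(1-\delta)E_n+m\|\Psi x_n\|\sqrt{E_n}\Big).
\]
Moreover $\|\Psi x_n\|^2=\|z_n-\mathbb Fu_n\|^2\leq(1+\kappa^2)e_n$. With $r=n+1$, Young's inequality gives
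\begin{align*}
2\Re\langle\xi_n,\zeta\rangle&\leq2\theta r\,e_n+\frac{\|\zeta\|^2}{2\theta r}\\
&\leq\Big(2\theta r+\frac{m^2(1+\kappa^2)}{16}\Big)e_n+\Big(\frac{1-\delta}r+\frac1{r^2}\Big)E_n .
\end{align*}

\emph{Step 2: iteration.} Fix $n_0\geq1$ with $2\theta n_0\geq g_++m^2(1+\kappa^2)/16$, and set
\[
H_n=E_n+2\theta(n+n_0)W_n .
\]
By \eqref{comb} and the last inequality,
\begin{align*}
H_{n+1}-H_n&=E_{n+1}-E_n+2\theta W_n-2\theta(r+n_0)e_n\\
&\leq2\theta(1-\delta)W_n+\Big(\frac{1-\delta}r+\frac1{r^2}\Big)E_n
\leq\Big(\frac{1-\delta}r+\frac1{r^2}\Big)H_n .
\end{align*}
Hence $H_n\leq15(n+1)^{1-\delta}H_0$ whenever $nL\leq T$. Since $W_0\leq V(x)\leq C_V\|x\|^2$, this proves \eqref{key} for $t=nL$. The other times follow from \eqref{drift}.

\emph{Step 3: comparison of horizons.} Let $\xi$ and $\xi^\infty$ be optimal from $x$ for the horizons $T\geq2L$ and $\infty$. Let $\hat\xi$ be obtained from $\xi^\infty$ by Lemma \ref{lem_land}. Extended by zero, $\xi$ and $\hat\xi$ are competitors for the infinite horizon. By \eqref{orth}, Lemma \ref{lem_land} and \eqref{key}, with norms in $L^2(0,\infty)$,
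\begin{equation}\label{horiz}
\|\xi-\xi^\infty\|^2=\|\xi\|^2-\|\xi^\infty\|^2\leq\|\hat\xi\|^2-\|\xi^\infty\|^2=\|\hat\xi-\xi^\infty\|^2\leq CT^{-\delta}\|x\|^2 .
\end{equation}
For $L\leq T\leq2L$ the final bound follows from \eqref{Vbound}. Also, since $Y(T)=0$, \eqref{drift} and \eqref{key} give
\begin{equation}\label{endb}
\|Y(T-t)\|^2\leq C(1+t)(1+T-t)^{-\delta}\|x\|^2\leq C(1+t)^{1-\delta}\|x\|^2,\quad t\leq T/2 .
\end{equation}

\emph{Step 4: general targets and end states.} Take any trajectory $(\hat Y,\hat\xi)$ with $\hat Y(0)=\hat Y(T)=0$ and extend it by zero to $\mathbb R$. By \eqref{wp}, the trajectories on a compact interval form a closed subspace of $C^0\times L^2$. So the integral of all the translates of $(\hat Y,\hat\xi)$ is a trajectory. It is the constant $(\int\hat Y,\int\hat\xi)$. Static optimality therefore gives
\[
\int_0^T\big\langle(\bar u,\bar z-z_d),\hat\xi(t)\big\rangle\,dt=0 .
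\]
It follows that $(Y^T-\bar Y,\xi^T-\bar\xi)$ minimizes $\int_0^T\|\xi\|^2$ among the trajectories from $Y_0-\bar Y$ to $Y_1-\bar Y$. By linearity it is the sum of the minimizer from $Y_0-\bar Y$ to $0$ and the minimizer from $0$ to $Y_1-\bar Y$. We apply \eqref{key}, \eqref{horiz} and \eqref{endb} to the first, and the same estimates for the reversed system to the second. This gives \eqref{tp1}--\eqref{tp3}.
$\Box$

\subsection{Proof of Theorem \ref{thm_main}}\label{proof_main}

We use the inequality behind that of Kantorovich:
\begin{equation}\label{kant}
\frac{g_-g_+}g+g\leq g_-+g_+\qquad\text{for }g\in[g_-,g_+].
\end{equation}
Let $\theta=(g_-+g_+)/2$ and let $\delta$ be given by \eqref{delta}. Then
\[
\theta\delta^2(1+\kappa^2)G^{-1}+\theta^{-1}G=\theta^{-1}\big(g_-g_+G^{-1}+G\big)\leq2 .
\]
Together with \eqref{Vbound} this is \eqref{crit}, with $m=\theta(\|\Psi\|+2\kappa g_-^{-1/2})$. The same holds for the reversed system. Proposition \ref{prop} gives the first part, and its proof shows the stated dependence of $M$.

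For the second part, let $\|Y_0\|=1$ and $J=\int_0^T\|\xi^T\|^2$. By \eqref{drift} we have $J\geq J_0:=L/(2g_+T)$. As exact observability fails, we can choose $Y_0$ so that the output of the free motion has norm at most $\sqrt{J_0}/2$ in $L^2(0,T)$. For $t\leq T-L$, apply \eqref{orth} to the competitor that moves freely until $t$ and then goes to $0$ at the cost $V(S(t)Y_0)$. We obtain
\[
J\leq\frac J2+\sqrt{C_V}\,\|\xi^T\|_{L^2(t,t+L)} .
\]
So every window of length $L$ carries a cost of at least $J_0^2/(4C_V)$. The interval $[T/3,2T/3]$ contains at least $T/(6L)$ disjoint windows, which proves the claim.
$\Box$

\subsection{Proof of Theorem \ref{thm_geo}}\label{proof_geo}

Both systems coincide with their reversals, up to the sign of the velocity. We may enlarge $L$, since \eqref{tp1}--\eqref{tp3} follow from \eqref{drift} and \eqref{Vbound} when $T$ stays bounded. It is enough to find $L$ and $\theta$ such that
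\begin{equation}\label{crit2}
\limsup_{n\to\infty}\big(\theta\delta^2V(x_n)+\theta^{-1}\langle Gx_n,x_n\rangle\big)<2\quad\text{whenever }\|x_n\|=1,\ \Psi x_n\to0 .
\end{equation}
Indeed, if \eqref{crit} failed for $m=n$ at a unit vector $x_n$, for every $n$, then this sequence would violate \eqref{crit2}.

\subsubsection{Control on the whole domain}

Let $\delta_*=\dd(\beta_-,\beta_+)$ and choose $\delta_1\in(\delta,\delta_*)$. Take a smooth function $\chi$ on $[0,1]$ with $\chi=1$ near $0$, $\chi=0$ near $1$ and $|\chi'|\leq\delta_1/\delta$. Set $\chi_L(t)=\chi(t/L)$. If $y$ is a free solution, then $\chi_Ly$ goes from the initial state of $y$ to $0$, with control and output
\[
w=b^{-1}\big(2\chi_L'\partial_ty+\chi_L''y\big),\qquad\tilde z=\chi_L\,c\,\partial_ty+\chi_L'\,c\,y .
\]
In particular (H2) holds. Now let $y$ be the free solution issued from $x_n$. The terms $O(\cdot)$ below are uniform in $n$ and $L\geq1$, and double integrals are over $(0,L)\times\Omega$. We have
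\[
\|w\|^2\leq\frac{4\delta_1^2}{\delta^2L^2}\iint b^{-2}|\partial_ty|^2+O(L^{-2}),\qquad
\langle Gx_n,x_n\rangle=\iint b^2|\partial_ty|^2 .
\]
Multiplying the equation by $\bar y$ gives $\iint|\partial_ty|^2=L/2+O(1)$.

The time mean of $y$ is $L^{-1}\Delta_D^{-1}(\partial_ty(L)-\partial_ty(0))$, which is $O(1/L)$ in $L^2(\Omega)$. Since $c\,\partial_ty\to0$ as $n\to\infty$, the function $cy$ differs from its time mean by $o(1)$. Hence $\limsup_n\|\tilde z\|^2=O(L^{-3})$.

Take $\theta=L(\beta_-+\beta_+)/4$. By \eqref{kant}, and since $\delta_1<\delta_*$, there is $\varepsilon>0$ independent of $L$ such that
\[
\frac{4\theta\delta_1^2}{L^2b^2}+\frac{b^2}\theta
=\frac4{L(\beta_-+\beta_+)}\Big(\frac{\delta_1^2}{\delta_*^2}\,\frac{\beta_-\beta_+}{b^2}+b^2\Big)\leq\frac{4(1-\varepsilon)}L .
\]
The upper limit in \eqref{crit2} is thus at most $2(1-\varepsilon)+O(1/L)$. This is less than $2$ for large $L$.

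\subsubsection{Continuous coefficients on a closed manifold}

Here (H2) holds for large $L$ by \cite{RT,BLR}, and $\beta_->0$. Consider geodesic segments $\gamma:[0,L]\to\{c=0\}$, which we call \emph{invisible}. As $L\to\infty$, every weak limit of their empirical measures is invariant and carried by $\{c=0\}$. So for large $L$ there are $0<h_-\leq h_+$ with $\delta<\dd(h_-,h_+)$ such that
\[
g_L(\gamma)\in[h_-,h_+]\ \text{ for all invisible }\gamma,\qquad\text{where }g_t(\gamma)=\frac12\int_0^tb^2(\gamma(s))\,ds .
\]
We also take $L$ larger than twice the diameter.

Let $\Lambda=\sqrt{1-\Delta}$ and use the variables $x^\pm=(\partial_ty\pm i\Lambda y)/\sqrt2$, in which $S(t)=e^{it\Lambda}\oplus e^{-it\Lambda}$. Let $\mathcal A$ be the norm closure of the diagonal classical pseudodifferential operators of order $0$ plus the compact operators. Its symbols are continuous functions on two copies of the cosphere bundle, whose points label the geodesics $\gamma$.

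By Egorov's theorem (see \cite{DL} for Gramians), and by uniform approximation of $b$ and $c$ with smooth functions, $\mathcal A$ contains the following operators:
\begin{itemize}
\item the Gramian $G_t$ of the interval $[0,t]$, with symbol $g_t(\gamma)$;
\item $\Psi^*\Psi$, with symbol $\frac12\int_0^Lc^2(\gamma(s))\,ds$;
\item $S(-t)(c^2\oplus c^2)S(t)$, with symbol $c^2(\gamma(t))$.
\end{itemize}

Let $x_n$ be as in \eqref{crit2}. Any weak limit generates a free solution with $c\,\partial_ty=0$ on $(0,L)$. By Tataru's unique continuation theorem \cite{Tataru}, $\partial_ty=0$, and so $y=0$. Thus $x_n\rightharpoonup0$. Pass to a subsequence that realizes the upper limit and has a microlocal defect measure $\nu$ \cite{Gerard}. Then $\langle Qx_n,x_n\rangle$ tends to the $\nu$-integral of the symbol of $Q$, for each $Q\in\mathcal A$. Since $\Psi x_n\to0$, the probability measure $\nu$ is carried by the invisible segments.

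The control $-\Phi^*G^{-1}x_n$ produces the state $S(t)(I-G_tG^{-1})x_n$ and an output $\tilde z_n$. For each $t\in[0,L]$,
\[
\limsup_n\|\tilde z_n(t)\|^2\leq\int c^2(\gamma(t))\,(1-g_t/g_L)^2\,d\nu=0 .
\]
By dominated convergence $\tilde z_n\to0$ in $L^2$. With $\theta=(h_-+h_+)/2$, the upper limit in \eqref{crit2} is therefore at most $\int(\theta\delta^2/g_L+g_L/\theta)\,d\nu$. By \eqref{kant} this is less than $2$.
$\Box$

\subsection{Proof of Theorem \ref{thm_sharp}}\label{proof_sharp}

We first build the pump for an ordinary differential system with time-dependent coefficients. We then realize it in the wave equation, where the position of a slowly drifting wave packet plays the role of time.

\subsubsection{A self-similar pump}

\begin{lemma}\label{lem_pump}
Let $0<h_-<h_+$ and $\gamma>0$ satisfy $1-2\gamma>\dd(h_-,h_+)$. There is $q>1$ with the following property. For $t\in[q^j,q^{j+1})$, $j\in\mathbb Z$, set $D(t)=\operatorname{diag}(h_+,h_-)$ if $j$ is even and $D(t)=\operatorname{diag}(h_-,h_+)$ if $j$ is odd. Then there are locally Lipschitz functions $a,p:(0,\infty)\to\mathbb R^2$ and a continuous symmetric matrix $K(t)\geq0$ such that
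\begin{gather}
a'=-\tfrac12Dp,\qquad p'=-\tfrac12Ka,\label{ode}\\
C^{-1}t^\gamma\leq|a(t)|\leq Ct^\gamma,\qquad|p(t)|\leq Ct^{\gamma-1},\qquad\operatorname{tr}K(t)\leq Ct^{-2}.\label{odeb}
\end{gather}
Where $K\neq0$, the matrix $K/\operatorname{tr}K$ stays in a compact set of positive definite matrices.
\end{lemma}

\noindent{\bf Proof:}
Put $\ell=\sqrt{\gamma(1-\gamma)}$. As $(1-2\gamma)^2=1-4\ell^2$, the hypothesis gives
\begin{equation}\label{ellc}
2\ell\,(h_++h_-)<h_+-h_- .
\end{equation}
Let $\Sigma$ exchange the two coordinates of $\mathbb R^2$. Set $q=1+\varepsilon$ and $e=(1,1+\ell\varepsilon)$. Let $a_0$ be affine on each $[q^j,q^{j+1}]$ with $a_0(q^j)=q^{j\gamma}\Sigma^je$, and set $p_0=-2D^{-1}a_0'$. Then $p_0$ is piecewise constant, and
\begin{equation}\label{selfs}
a_0(qt)=q^\gamma\Sigma a_0(t),\qquad p_0(qt)=q^{\gamma-1}\Sigma p_0(t).
\end{equation}
On $(1,q)$ we have $p_0=-2\varepsilon^{-1}D(1)^{-1}(q^\gamma\Sigma e-e)$. So the jump $[p_0]$ at $t=q$ satisfies
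\[
\langle[p_0],a_0(q)\rangle=\frac{2q^{\gamma-1}}\varepsilon\big\langle D(1)^{-1}(q^\gamma\Sigma e-e),\ q\Sigma e-q^\gamma e\big\rangle .
\]
Up to $O(\varepsilon^2)$ we have
\[
q^\gamma\Sigma e-e=\varepsilon(\gamma+\ell,\ \gamma-\ell),\qquad q\Sigma e-q^\gamma e=\varepsilon(1-\gamma+\ell,\ 1-\gamma-\ell).
\]
Since $(\gamma\pm\ell)(1-\gamma\pm\ell)=2\ell^2\pm\ell$, we get
\[
\langle[p_0],a_0(q)\rangle=2\varepsilon\ell\Big(\frac{2\ell+1}{h_+}+\frac{2\ell-1}{h_-}\Big)+O(\varepsilon^2).
\]
By \eqref{ellc} this is negative for small $\varepsilon$, which we now fix.

Replace each jump of $p_0$ by a smooth monotone transition along the segment joining its two values, on the interval $|t-q^j|\leq\varepsilon'q^j$. Do this in a way that preserves \eqref{selfs}. Call the result $p$, and set $a(t)=-\frac12\int_0^tDp$. Then $a$ also satisfies \eqref{selfs}, and $a\to a_0$ locally uniformly as $\varepsilon'\to0$.

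The entries of $a_0$ are positive. So for small $\varepsilon'$ we have $a\neq0$ and $\langle p',a\rangle\leq-\varepsilon''|p'||a|$ everywhere, for some $\varepsilon''>0$. Define $K=0$ where $p'=0$, and elsewhere
\[
K=-\frac{2\,p'p'^{\top}}{\langle p',a\rangle}+\frac{|p'|}{|a|}\Big(I-\frac{aa^\top}{|a|^2}\Big).
\]
Then $Ka=-2p'$, and both eigenvalues of $K$ are comparable to $|p'|/|a|$. The bounds \eqref{odeb} follow from self-similarity.
$\Box$

\subsubsection{High frequency solutions}

Fix $T>0$, $v\in(0,1)$ and $x^0>0$ with $x^0+v(T+1)<\pi$. For an integer $N$ set
\[
k=N^3,\qquad\mu=\frac k{\sqrt{1-v^2}},\qquad\Theta_N(x)=(Nx_1,Nx_2,kx_1,kx_2).
\]
We write $\Theta=(\vartheta_1,\vartheta_2,\varphi_1,\varphi_2)$ for the points of $\mathbb T^4=(\mathbb R/2\pi\mathbb Z)^4$, which carries its uniform probability measure. A function of $\Theta$ is called \emph{odd} (or \emph{even}) if it is so under each of the two reflections $(\vartheta_i,\varphi_i)\mapsto(-\vartheta_i,-\varphi_i)$.

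A \emph{profile} is a bounded function $F(t,s,\Theta)$ on $[0,T]\times[0,1]\times\mathbb T^4$ that is odd and continuous at almost every point. We extend it by zero in $s$ and set
\[
[F]_N(t,x)=\frac{e^{i\mu(t-vx_3)}}{\pi\sqrt v}\,F\Big(t,\ \frac{x_3-x^0}v-t,\ \Theta_N(x)\Big).
\]
By Weyl's criterion $\Theta_N$ equidistributes in $\mathbb T^4$, so
\begin{equation}\label{equi}
\|[F]_N\|_{L^2((0,T)\times\Omega)}\to\|F\|_{L^2}\qquad\text{as }N\to\infty .
\end{equation}

Call $(n,j)\in\mathbb Z^2\times\mathbb Z^2$ \emph{resonant} if $|j|=1$ and $n\cdot j=0$. Let $\Pi$ be the orthogonal projection of $L^2(\mathbb T^4)$ onto the span of the resonant modes $e_{n,j}=e^{i(n\cdot\vartheta+j\cdot\varphi)}$. On odd functions, $\Pi$ is the projection onto the functions
\begin{equation}\label{res}
f_1(\vartheta_1)\sin\varphi_2+f_2(\vartheta_2)\sin\varphi_1,\qquad f_1,f_2\text{ odd}.
\end{equation}

\begin{lemma}\label{lem_wkb}
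Let $f$ and $F$ be profiles with $f=\Pi f$ and $f(t)=f(0)+\frac12\int_0^t\Pi F$. There are solutions $Y^N=(y^N,\partial_ty^N)\in C^0([0,T];H_0^1\times L^2)$ of $\partial_{tt}y-\Delta y=[F]_N$ such that, as $N\to\infty$,
\[
\|\partial_ty^N-[f]_N\|_{L^2((0,T)\times\Omega)}\to0,\qquad
\sup_{0\leq t\leq T}\Big|\,\|Y^N(t)\|-\sqrt2\,\|f(t)\|_{L^2}\Big|\to0 .
\]
\end{lemma}

\noindent{\bf Proof:}
Suppose first that $f$ and $F$ are trigonometric polynomials in $\Theta$, with smooth coefficients $f_{n,j}$, $F_{n,j}$ that vanish near $s=0$ and $s=1$. For such a coefficient $g(t,s)$, a direct computation gives
\[
(\partial_{tt}-\Delta)\frac{[g\,e_{n,j}]_N}{i\mu}=\big[(2\partial_tg-i\,d_{n,j}\,g)\,e_{n,j}\big]_N+O(1/\mu),
\]
where $\partial_tg$ is taken at fixed $s$ and
\[
d_{n,j}=\frac{|Nn+kj|^2-k^2}\mu=\frac{(|j|^2-1)N^6+2(n\cdot j)N^4+|n|^2N^2}\mu .
\]
Since $\mu$ is of order $N^3$, we have $d_{n,j}\to0$ for resonant modes and $|d_{n,j}|\to\infty$ for all others.

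Take $g=f_{n,j}$ in the first case and $g=iF_{n,j}/d_{n,j}$ in the second, and add up the functions $[g\,e_{n,j}]_N/(i\mu)$. The sum is odd and $2\pi$-periodic in $x_1$ and in $x_2$, and it vanishes near $x_3=0$ and $x_3=\pi$. So it satisfies the Dirichlet condition. It solves the equation up to $o(1)$, and its time derivative is $[f]_N+o(1)$. The resonant wave vectors have length $\mu(1+o(1))$, so its energy tends to $2\|f(t)\|^2$, uniformly in $t$. By the energy estimate, the exact solution with the same initial data has the required properties.

In general, approximate $f(0)$ and $F$ within $\varepsilon$ in $L^2$ by odd polynomials of this kind, the first one being resonant. This changes $f$ by $O(\varepsilon)$ in $C^0([0,T];L^2)$. Solve the equation with the source $[F]_N$ and with the initial data built from the approximations. By \eqref{equi} and the energy estimate, both upper limits in the statement are $O(\varepsilon)$. A diagonal argument completes the proof.
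$\Box$

\subsubsection{Construction of the coefficients}

Fix $\gamma$ with $0<2\gamma<1-\delta_*$. Choose $\alpha\in(0,1)$ so small that Lemma \ref{lem_pump} applies with
\[
h_+=\beta_+,\qquad h_-=(1-\alpha)\beta_-+\alpha\beta_+ .
\]
Represent $\vartheta_i$ in $(-\pi,\pi]$ and let $I=\{0<|\vartheta|<\pi\alpha\}$. Define
\[
\sigma=\sqrt2\,\big(\operatorname{sgn}\vartheta_1\,\sin\varphi_2,\ \operatorname{sgn}\vartheta_2\,\sin\varphi_1\big),\qquad
\phi_i=\alpha^{-1/2}\,\mathbf 1_I(\vartheta_i)\,\sigma_i .
\]
The functions $\phi_1$ and $\phi_2$ are orthonormal and of the form \eqref{res}. They are the two beams.

\medskip\noindent\emph{The control coefficient.}
Let $i(t)$ be the index with $D_{ii}(t)=h_+$. Set $\mathsf b(t,\Theta)=\beta_+$ if $\vartheta_{i(t)}\in I$, and $\mathsf b(t,\Theta)=\beta_-$ otherwise. This function is even. On $\mathsf b\phi_1$ the projection $\Pi$ acts by averaging in $\vartheta_2$, and on $\mathsf b\phi_2$ by averaging in $\vartheta_1$. Hence
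\begin{equation}\label{Pb}
\Pi(\mathsf b\,\phi_j)=D_{jj}(t)\,\phi_j .
\end{equation}

\noindent\emph{The tracking set.}
For fixed $\vartheta_1,\vartheta_2\in I$, the law of $\sigma$ has a density $\varrho$. It does not depend on $\vartheta$, and it is smooth and positive near $0$. We look for an open ellipse $\mathcal C(t)$, centered at $0$, with
\begin{equation}\label{ellipse}
c_0^2\,\alpha\int_{\mathcal C(t)}\sigma\sigma^\top\varrho(\sigma)\,d\sigma=K(t).
\end{equation}
If $K(t)=0$ we take the empty set. Otherwise we write $\mathcal C=rQ\mathbb D$, where $\mathbb D$ is the unit disc, $r=(\operatorname{tr}K)^{1/4}$ and $Q$ is positive definite. Then \eqref{ellipse} becomes
\[
c_0^2\,\alpha\,\det Q\int_{\mathbb D}(Qw)(Qw)^\top\varrho(rQw)\,dw=K/\operatorname{tr}K .
\]
For $r=0$ the left side is a positive multiple of $(\det Q)Q^2$, which is a diffeomorphism of the cone of positive definite matrices. The right side stays in a compact subset of this cone, and $r\to0$ as $t\to\infty$. By the implicit function theorem there is $\tau\geq1$ such that \eqref{ellipse} has a solution for all $t\geq\tau$, with $Q$ bounded, and continuous in $t$ where $K\neq0$.

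Set $\mathsf c(t,\Theta)=c_0^2$ if $\vartheta_1,\vartheta_2\in I$ and $\sigma\in\mathcal C(t)$, and $\mathsf c(t,\Theta)=0$ otherwise. Each reflection changes $\sigma$ into $-\sigma$, so $\mathsf c$ is even. By \eqref{ellipse}, the mean of $\mathsf c\,\phi_j\sqrt2\sin\varphi_2$ over $(\vartheta_2,\varphi_1,\varphi_2)$ equals $\alpha^{-1/2}\mathbf 1_I(\vartheta_1)\operatorname{sgn}(\vartheta_1)K_{1j}$. The same holds with the indices $1$ and $2$ exchanged. Hence
\begin{equation}\label{Pc}
\Pi(\mathsf c\,\phi_j)=K_{1j}(t)\,\phi_1+K_{2j}(t)\,\phi_2 .
\end{equation}

\noindent\emph{One slab.}
In the slab $x^0<x_3<x^0+v(T+1)$ define $b>0$ and $c\geq0$ by
\begin{equation}\label{slab}
b(x)^2=\mathsf b\Big(\tau+\frac{x_3-x^0}v,\Theta_N(x)\Big),\qquad
c(x)^2=\mathsf c\Big(\tau+\frac{x_3-x^0}v,\Theta_N(x)\Big).
\end{equation}
These coefficients do not depend on time, and $c/c_0$ is the indicator function of an open set. Consider the profiles
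\[
f^a=\sum_{i=1}^2a_i(\tau+t+s)\,\phi_i,\qquad f^p=\sum_{i=1}^2p_i(\tau+t+s)\,\phi_i .
\]
With $\mathsf b$ and $\mathsf c$ evaluated at the time $\tau+t+s$, equations \eqref{ode}, \eqref{Pb} and \eqref{Pc} give
\[
\partial_tf^a=-\tfrac12\Pi(\mathsf bf^p),\qquad\partial_tf^p=-\tfrac12\Pi(\mathsf cf^a).
\]
Lemma \ref{lem_wkb} thus provides solutions $\tilde Y=(\tilde y,\partial_t\tilde y)$ and $\tilde P=(\tilde p,\partial_t\tilde p)$ on $[0,T]$ of
\begin{equation}\label{approx}
(\partial_{tt}-\Delta)\tilde y=-b^2[f^p]_N,\qquad(\partial_{tt}-\Delta)\tilde p=-c^2[f^a]_N,
\end{equation}
with $\partial_t\tilde y$ close to $[f^a]_N$ and $\partial_t\tilde p$ close to $[f^p]_N$. We fix $N$ so large that the errors in Lemma \ref{lem_wkb} are at most $1/T$. We require the same of the errors in \eqref{equi} for the profiles $f^p$ and $\mathsf c^{1/2}f^a$. The sources in \eqref{approx} are supported in the slab, so none of these choices depends on the values of $b$ and $c$ elsewhere.

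\medskip\noindent\emph{All slabs.}
Let $\gamma$ run through a sequence that increases to $(1-\delta_*)/2$, and let $T$ run through the positive integers. Assign pairwise disjoint intervals $(x^0,x^0+v(T+1))\subset(0,\pi/2)$ to the countably many pairs $(\gamma,T)$, and define $b$ and $c$ by \eqref{slab} in each slab. Outside the slabs put $b^2=\beta_+$. Put $c=c_0$ for $x_3>\pi/2$, and $c=0$ at the remaining points. Finally let $\mathcal O=\{c>0\}$.

\subsubsection{The optimal trajectory follows the pump}

For the system just defined, \eqref{crit} holds for every $\delta<\delta_*$, by Section \ref{proof_geo}. So \eqref{key} gives the upper bounds in \eqref{sharp}.

For the lower bounds, fix $\gamma$ in the sequence and let $T\to\infty$. The constants $C$ below may depend on $\gamma$ but not on $T$. Let $\tilde Y$ and $\tilde P$ be the solutions attached to $(\gamma,T)$. By \eqref{approx}, $\tilde Y$ is the state of a trajectory on $[0,T]$ with
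\[
\tilde\xi=(\tilde u,\tilde z)=\big(-b[f^p]_N,\ c\,\partial_t\tilde y\big).
\]
In what follows, norms and inner products of pairs $\xi$ are taken in $L^2(0,T)$. Since $|p|^2+\langle Ka,a\rangle\leq Ct^{2\gamma-2}$ is integrable at infinity, \eqref{odeb} gives
\begin{equation}\label{sizes}
\|\tilde\xi\|\leq C,\qquad\sup_{[0,T]}\|\tilde Y\|\leq CT^\gamma,\qquad\|\tilde P(T)\|\leq CT^{\gamma-1}.
\end{equation}

Let $(Y,\xi)$ solve $\OCP^\infty$ with initial state $\tilde Y(0)$. Set $\varepsilon_T=T^{\gamma-1/2}$, which tends to $0$. Comparing with the trajectory that Lemma \ref{lem_land} builds from $(\tilde Y,\tilde\xi)$, we get
\begin{equation}\label{cmp1}
\|\xi\|\leq\|\tilde\xi\|+C\varepsilon_T .
\end{equation}
The difference $Y-\tilde Y$ starts from $0$. Pairing it with $\tilde P$ in the energy space gives
\[
\langle Y(T)-\tilde Y(T),\tilde P(T)\rangle=\int_0^T\Big(\langle u-\tilde u,\,b\,\partial_t\tilde p\rangle-\langle z-\tilde z,\,c[f^a]_N\rangle\Big)dt .
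\]
The right side is $-\langle\xi-\tilde\xi,\tilde\xi\rangle$, up to an error of at most $CT^{-1}\|\xi-\tilde\xi\|$. On the left we use \eqref{sizes} and
\begin{equation}\label{diff}
\|Y(t)-\tilde Y(t)\|\leq\sqrt{\beta_+t}\ \|\xi-\tilde\xi\|,\qquad0\leq t\leq T .
\end{equation}
It follows that $|\langle\xi-\tilde\xi,\tilde\xi\rangle|\leq C\varepsilon_T\|\xi-\tilde\xi\|$. Together with \eqref{cmp1} this yields
\[
\|\xi-\tilde\xi\|^2=\|\xi\|^2-\|\tilde\xi\|^2-2\Re\langle\xi-\tilde\xi,\tilde\xi\rangle\leq C\varepsilon_T\big(1+\|\xi-\tilde\xi\|\big).
\]
Hence $\|\xi-\tilde\xi\|\to0$. By \eqref{diff} and Lemma \ref{lem_wkb}, for every fixed $t\geq0$,
\[
\lim_{T\to\infty}\|Y(t)\|=\mathcal N(t):=\Big(2\int_0^1|a(\tau+t+s)|^2\,ds\Big)^{1/2}.
\]
By \eqref{odeb}, $\mathcal N(t)$ is comparable to $(1+t)^\gamma$. Therefore
\[
\mathcal E(t)\geq\mathcal N(t)^2/\mathcal N(0)^2\geq C^{-1}t^{2\gamma}.
\]
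Next choose $n>1$ such that $\mathcal N(nt)-\mathcal N(t)\geq t^\gamma$ for all $t\geq1$. Every trajectory satisfies $(\|Y(nt)\|-\|Y(t)\|)^2\leq\beta_+nt\int_t^\infty\|u\|^2$. Letting $T\to\infty$ in this inequality gives $\mathcal W(t)\geq C^{-1}t^{2\gamma-1}$ for $t\geq1$. Since $2\gamma$ is arbitrarily close to $1-\delta_*$, we obtain \eqref{sharp}.

If $\delta$ is a turnpike exponent, then letting $T\to\infty$ in \eqref{tp1} and \eqref{tp3}, with $z_d=0$ and $Y_1=0$, gives $\mathcal W(t)\leq M(1+t)^{-\delta}$. So $\delta\leq\delta_*$.

Finally, for each $r<1-\delta_*$, the bounded linear maps $Y_0\mapsto t^{-r/2}Y(t)$, $t=1,2,\dots$, have unbounded norms. By the Banach--Steinhaus theorem they are unbounded at every point of a dense $G_\delta$ set. We intersect these sets over a sequence of values of $r$ that increases to $1-\delta_*$.
$\Box$

\subsection{Proof of Theorem \ref{thm_hum}}\label{proof_hum}

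Let $G_T$ be the Gramian of $[0,T]$, so that $u^T=-B^*S(\cdot)G_T^{-1}Y_0$. The Gramian of $[t,t+L]$ is $S(-t)GS(t)$. Hence $G_T/T\geq g_-/(2L)$ for $T\geq L$, and
\[
\Big\|G_T-\frac1L\int_0^TS(-t)GS(t)\,dt\Big\|\leq g_+ .
\]
If $Ax=i\mu x$, the mean ergodic theorem then gives $G_Tx/T\to L^{-1}\Pi_\mu Gx=\bar Gx$. By density, $G_T/T\to\bar G$ strongly. By the lower bound, $TG_T^{-1}\to\bar G^{-1}$ strongly. The convergence in the theorem now follows from
\[
\sup_t\|B^*S(\cdot)x\|^2_{L^2(t,t+L)}\leq g_+\|x\|^2 .
\]
The same inequality shows that the series $u_*=-\sum_\mu e^{i\mu t}B^*\bar G^{-1}\Pi_\mu Y_0$ converges in the Stepanov norm. It is a finite sum if $Y_0$ is a finite sum of eigenvectors.
$\Box$

\section{Conclusion}

For well-posed conservative systems, exact controllability alone forces the optimal control and the tracked quantity onto the turnpike, at an algebraic rate. Observability is what makes the rate exponential and brings the state along. Without it, the energy of the optimal state can grow. For velocity tracking with a control on the whole domain, the exponent $2\sqrt{\beta_-\beta_+}/(\beta_-+\beta_+)$ describes exactly both the slowest possible decay of the cost and the fastest possible growth of the energy.

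\medskip

We end with the questions that these results leave open.

The coefficients in Theorem \ref{thm_sharp} oscillate at infinitely many scales, and the example is three-dimensional. We do not know whether the energy can grow when $b$ and $c$ are smooth, nor whether the exponent in the second part of Theorem \ref{thm_geo} is sharp. We have also not decided whether the endpoint $\delta=\dd(\beta_-,\beta_+)$ is allowed in Theorem \ref{thm_geo}.

For Dirichlet boundary control we have proved only the exponent \eqref{delta}. It is natural to expect a version of Theorem \ref{thm_geo} in terms of billiard trajectories.

Neumann control in dimension $d\geq2$ corresponds to $g_+=\infty$ in the energy space. Since the sharp exponent tends to $0$ as $\beta_+/\beta_-\to\infty$, a result in that case would have to use the geometry of the rays that graze the controlled boundary.

\end{document}
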